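# Learning Mallows Mixtures with the Optimal Noise Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The main obstacle to learning a mixture of Mallows models from very noisy rankings is that its components can cancel to high order. For $k$ components with noise parameter $q$, Mao and Wu identified $(1-q)^{-2\lfloor\log_2k\rfloor-2}$ as the sample complexity. Their proof needs a fixed number of items, equal weights and, for general $k$, a conjecture on group determinants. We prove this exponent without the three restrictions. The method replaces a sum over all permutations by a Taylor polynomial whose expectation is given by counting formulae. It has two consequences:

(i) Every signed combination of $K$ distinct Mallows distributions with common parameter $q$ and coefficients of unit $\ell_1$ norm has $\ell_1$ norm at least $c_K(1-q)^{\lfloor\log_2K\rfloor}$. The constant does not depend on the number of items $n$, and the exponent is optimal.

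(ii) For every fixed $k$, a polynomial time algorithm recovers all centres from $O_k\big(\gamma^{-2}(1-q)^{-2\lfloor\log_2k\rfloor-2}\log n\big)$ rankings, where $\gamma$ is the smallest weight.

## Notational Conventions

- $[n]=\{1,\dots,n\}$. A *ranking* is a bijection $\pi:[n]\to[n]$, and $\pi(u)$ is the position of item $u$.
- A *placement* of $J\subseteq[n]$ is an injection $x:J\to[n]$. Its *order* is the total order it induces on $J$.
- $d(x,y)$ is the number of pairs of items that $x$ and $y$ order differently, and $|x-y|_1=\sum_u|x(u)-y(u)|$.
- $q\in(0,1)$, $\varepsilon=1-q$, $\theta=\ln(1/q)$ and $L=\min\{n,1/\varepsilon\}$.
- $\langle t\rangle=1+q+\dots+q^{t-1}$, $Z_t=\langle1\rangle\cdots\langle t\rangle$ and $\binom tj_q=Z_t/(Z_jZ_{t-j})$.
- $c$ and $C$ are positive constants that may change from line to line. They may depend on the integers $k,K,r,p$, but **never on $n$ or $q$**.

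## 1 Introduction

The model of Mallows (1957) describes rankings that scatter around a common opinion. When a population holds several opinions, it is natural to use a mixture of such models. Awasthi et al. (2014) gave an efficient learning algorithm for two components, Chierichetti et al. (2015) studied identifiability, and Liu and Moitra (2018) handled every constant number of components. This paper is concerned with how the number of rankings needed grows with the noise.

### 1.1 Mallows Mixtures

The Mallows distribution with centre $\pi$ is
$$M_\pi(\sigma)=q^{d(\pi,\sigma)}/Z_n .$$
It can be sampled by filling the positions from first to last. When $t$ items remain, the $j$th of them in the order $\pi$ is taken with probability $q^{j-1}/\langle t\rangle$ (Fligner and Verducci, 1986).

A *$k$-mixture* is a distribution $\sum_{i=1}^kw_iM_{\pi_i}$ with distinct centres. As in Mao and Wu (2022), the parameter $q$ is known and shared by the components. The task is to recover the centres exactly and the weights approximately.

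### 1.2 Why Is High Noise Difficult?

The difference of two $k$-mixtures is a signed combination of at most $K=2k$ Mallows distributions. As $q\to1$, the leading terms of such a combination can cancel. Three earlier results bound this effect.

**Robust linear independence.** Liu and Moitra (2018, Theorem 1.2) proved that, for distinct centres,
$$\Big\|\sum_{i=1}^Kz_iM_{\pi_i}\Big\|_1\ge\frac{\varepsilon^{2K^2}}{2n^{4K}(K+1)^{2K^2+4K}}\max_i|z_i| .$$

**Many items.** Mao and Wu (2022, Theorem 1.1) recover the centres from $\mathrm{poly}(1/\varepsilon,1/\gamma)\log n$ rankings. The degree of the polynomial depends on $k$ and is not sharp.

**Few items.** For fixed $n$ and equal weights, Mao and Wu (2022, Theorem 4.1 and Corollary 4.2) obtain the sharp order $\varepsilon^{-2\lfloor\log_2k\rfloor-2}$. Their upper bound rests on a conjecture about a group determinant (their Section 6.11), whose verified cases cover $k\le255$.

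Two questions remain. Is this the correct exponent for every $k$? Does it survive when $n$ grows together with $1/\varepsilon$? An expansion at $q=1$ with $n$ fixed cannot answer the second question, because the centres may then differ on many scales at once.

### 1.3 Goals and Contributions

We answer both questions affirmatively. One step of our proof resembles an idea of Vembu (2009, Sections 5.2 and 6.4) from structured prediction. To control a sum over exponentially many structures, one replaces the summand by a Taylor polynomial. Only low-order moments then remain, and these can be counted. That work uses the idea to train predictors without solving the inference problem. We use a similar expansion to show that the marginals of a Mallows model are, to any prescribed order in $\varepsilon$, rational functions whose degree does not depend on $n$.

#### A Sharp Separation Bound

**Theorem 1.** *For every $K$ there is a constant $c_K>0$ such that, for all $n$, all $q\in(0,1)$, any at most $K$ distinct rankings $\pi_i$ and any reals $z_i$,*
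$$\Big\|\sum_iz_iM_{\pi_i}\Big\|_1\ge c_K\,\varepsilon^{\lfloor\log_2K\rfloor}\sum_i|z_i| .$$

This removes the factor $n^{-4K}$ from the bound of Liu and Moitra and lowers the exponent $2K^2$ to its optimal value. In particular, any two distinct equally weighted $k$-mixtures can be told apart from $O_k(\varepsilon^{-2\lfloor\log_2k\rfloor-2})$ rankings, whatever the number of items.

#### A Learning Algorithm

**Theorem 2.** *Fix $k$, and let $n\ge2$ and $0<\delta<1$. Suppose that all weights of a $k$-mixture are at least $\gamma$, and let $0<\eta\le\gamma/2$. There is an algorithm that uses*
$$N=O_k\big(\eta^{-2}\,\varepsilon^{-2\lfloor\log_2k\rfloor-2}\,\ln(n/\delta)\big)$$
*rankings and, with probability at least $1-\delta$, returns all centres exactly and the weights with $\ell_1$ error at most $\eta$. The number of arithmetic operations is polynomial in $n$, $1/\varepsilon$, $1/\eta$ and $\ln(1/\delta)$.*

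### 1.4 Outline

Section 2 recalls the example that shows both exponents to be optimal. Section 3 derives the counting formulae. Section 4 uses them to show that a signed mixture cannot have a narrow peak. Section 5 shows that it must have a peak, which proves Theorem 1. Section 6 proves Theorem 2.

### 1.5 Bibliographical Notes

The use of Taylor expansions with counting formulae also appears in Gärtner and Vembu (2009). Contiguous blocks as test events come from Liu and Moitra (2018). Marginals on a few items, and groups of logarithmically many comparisons, come from Mao and Wu (2022). The halving and triangular elimination in Section 5 follow Wigderson and Yehudayoff (2016). De et al. (2018) applied such arguments to rankings under other noise models.

Positive definiteness of the matrix in Lemma 12 is due to Bożejko and Speicher (1991) and Zagier (1992). The distribution in Lemma 6 is known; see Starr and Walters (2018). Moment recursions like that of Lemma 5 are familiar from exclusion processes (Borodin et al., 2014). Section 6 combines the test sets of Yatracos (1985) with local consistency checking (Feder and Vardi, 1998).

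## 2 Hardness Results

The following parity example is known (Mao and Wu, 2022). We include the calculation to show that it holds uniformly in $n$. Let $\beta=(1-q)/(1+q)\le\varepsilon$.

**Proposition 3.** *Let $m\ge1$ and $n\ge2m$.*

*(i) There are $2^m$ distinct rankings and signs $z_i$ with $\|\sum_iz_iM_{\pi_i}\|_1=\beta^m\sum_i|z_i|$.*

*(ii) Let $m=\lfloor\log_2k\rfloor+1$ and $q\ge1/2$. There are two distinct equally weighted $k$-mixtures such that any test between them with both error probabilities at most $\delta$ needs $N\ge\frac12\varepsilon^{-2m}\ln\frac1{4\delta}$ rankings.*

*Proof.* For $S\subseteq[m]$, obtain $\pi_S$ from the identity by exchanging items $2i-1$ and $2i$ for each $i\in S$. Then $M_{\pi_S}(\sigma)=M_{\rm id}(\sigma)\prod_{i\in S}t_i$, where $t_i\in\{q,1/q\}$ depends on $\sigma$. Since $|1-t_i|=\beta(1+t_i)$,
$$\Big|\sum_S(-1)^{|S|}M_{\pi_S}(\sigma)\Big|=\beta^m\sum_SM_{\pi_S}(\sigma).$$
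This proves (i).

For (ii), let $Q$ use the even sets and $Q'$ the odd sets, and add the same $k-2^{m-1}$ further centres to both. Then $|Q-Q'|\le\beta^m(Q+Q')$ pointwise, so $\sum_\sigma\sqrt{QQ'}\ge\sqrt{1-\beta^{2m}}$. The two error probabilities of any test sum to at least $\frac12\big(\sum_\sigma\sqrt{QQ'}\big)^{2N}$. Hence $4\delta\ge(1-\beta^{2m})^N\ge\exp(-2N\varepsilon^{2m})$. ∎

## 3 Counting Formulae

In this section we describe the joint distribution of the positions of a few items. Fix a set $J$ of $r\ge1$ items and put $n'=n-r$. Let $\tau$ be a Mallows ranking of $[n']$ centred at the identity, and define
$$h(a,b)=|\{i\le a:\tau(i)\le b\}|,\qquad0\le a,b\le n'.$$
For placements $x$ and $y$ of $J$, let $a_u$ be the number of positions before $x(u)$ that $x$ does not use. Define $b_u$ from $y$ in the same way.

**Lemma 4.** *If $\pi|_J=x$, then the probability under $M_\pi$ that $\sigma|_J=y$ is*
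$$P(x,y)=\frac{Z_{n'}}{Z_n}\,q^{d(x,y)}\;\mathbb E\prod_{u\in J}q^{a_u+b_u-2h(a_u,b_u)} .\tag{1}$$

*Proof.* Number the items outside $J$ in the order $\pi$. Rankings $\sigma$ that extend $y$ correspond bijectively to rankings $\tau$ of these items. Item $i$ precedes $u\in J$ in $\pi$ if and only if $i\le a_u$, and in $\sigma$ if and only if $\tau(i)\le b_u$. Therefore
$$d(\pi,\sigma)=d(x,y)+d({\rm id},\tau)+\sum_u\big(a_u+b_u-2h(a_u,b_u)\big).$$
Summing over $\tau$ gives (1). ∎

Formula (1) involves negative powers of $q^h$. The positive powers have simple moments.

**Lemma 5.** *(i) Fix $a_1,\dots,a_p$. On the set $0\le b_1\le\dots\le b_p\le n'$, the moment $\mathbb E\prod_iq^{h(a_i,b_i)}$ is a polynomial in $q^{b_1},\dots,q^{b_p}$ of degree at most one in each variable.*

*(ii) The mean $D(a,b)=\mathbb E\,q^{h(a,b)}$ satisfies $q^{\min(a,b)}\le D(a,b)\le2q^{\min(a,b)}$.*

*Proof.* The rankings $\tau$ and $\tau^{-1}$ have the same distribution, so we may exchange the roles of $a$ and $b$. We thus fix arbitrary $b_i$ and let $a_1\le\dots\le a_p$ vary.

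Sample $\tau$ position by position. After $t$ steps, $\rho_i(t)=a_i-h(a_i,t)$ items of $[a_i]$ remain, and $\rho_1(t)\le\dots\le\rho_p(t)$. Put $Y_i(t)=q^{-\rho_i(t)}$. If the next step takes the $j$th remaining item, then $Y_i$ is multiplied by $q$ when $j\le\rho_i(t)$ and is otherwise unchanged. For $i_1<\dots<i_s$, the product $\prod_lY_{i_l}$ is therefore multiplied by
$$1-(1-q)\sum_{l=1}^sq^{s-l}\,\mathbf 1\{j\le\rho_{i_l}(t)\}.$$
Since $(1-q)\Pr(j\le\rho)=(1-q^\rho)/\langle n'-t\rangle$, we get
$$\mathbb E\Big[\prod_lY_{i_l}(t+1)\,\Big|\,\text{first $t$ steps}\Big]=\prod_lY_{i_l}(t)-\frac1{\langle n'-t\rangle}\sum_lq^{s-l}\big(Y_{i_l}(t)-1\big)\prod_{l'\ne l}Y_{i_{l'}}(t).\tag{2}$$
The right side is multi-affine in the same variables, and its coefficients do not involve the $a_i$.

By backward induction on $t$, the conditional expectation of $\prod_{i:b_i\ge t}Y_i(b_i)$ given the first $t$ steps is multi-affine in $(Y_i(t))_{i:b_i\ge t}$, again with coefficients free of the $a_i$. At $t=0$ we have $Y_i(0)=q^{-a_i}$. Multiplying by $\prod_iq^{a_i}$ proves (i).

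For $s=1$, equation (2) gives $\mathbb E[Y(t+1)-1]\le q\,\mathbb E[Y(t)-1]$. Hence $D(a,b)=q^a\,\mathbb EY(b)\le q^a+q^b$. The lower bound in (ii) holds because $h(a,b)\le\min(a,b)$. ∎

Define $T(a,b)=q^{h(a,b)}/D(a,b)$. It has mean one, and $T(a,b)\ge1/2$ by Lemma 5(ii).

**Lemma 6.** *If $q\ge1/2$, then $\mathbb E|T(a,b)-1|^{2p}\le C\varepsilon^p$ for all $a$ and $b$.*

*Proof.* The items in the first $b$ positions form a given set $S$ with probability $q^{{\rm inv}(S)}/\binom{n'}b_q$. Here ${\rm inv}(S)$ counts the pairs $i<i'$ with $i\notin S$ and $i'\in S$. Splitting $S$ at $a$ gives
$$f(j):=\Pr(h(a,b)=j)=q^{(a-j)(b-j)}\binom aj_q\binom{n'-a}{b-j}_q\Big/\binom{n'}b_q .\tag{3}$$
The support of $f$ is an interval, on which
$$\frac{f(j+1)}{f(j)}=q^{2j+1-a-b}\,\frac{\langle a-j\rangle\langle b-j\rangle}{\langle j+1\rangle\langle n'-a-b+j+1\rangle}.$$
Each of these ratios is at most $q^2$ times the preceding one. Let $j^*$ be a mode of $f$. Then $f(j+s)\le q^{s(s-1)}f(j)$ for $j\ge j^*$, and $f(j-s)\le q^{s(s-1)}f(j)$ for $j\le j^*$. Summing over $j$ gives $\Pr(|h-j^*|\ge s)\le2q^{s(s-1)}$.

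As $\theta\le1$, the variable $G=\sqrt\theta\,(h-j^*)$ satisfies $\Pr(|G|\ge t)\le2e^{-t(t-1)}$ for $t\ge1$. Put $U=q^{h-j^*}=e^{-\sqrt\theta G}$. Then $|U-1|\le\sqrt\theta\,|G|e^{|G|}$, so $\mathbb E|U-1|^{2p}\le C\theta^p$. Also $\mathbb EU\ge e^{-\mathbb E|G|}\ge c$. The claim follows from $T-1=(U-\mathbb EU)/\mathbb EU$ and $\theta\le2\varepsilon$. ∎

With $T_u=T(a_u,b_u)$, formula (1) becomes
$$P(x,y)=\frac{Z_{n'}}{Z_n}\,q^{d(x,y)}\prod_{u\in J}\frac{q^{a_u+b_u}}{D(a_u,b_u)^2}\;\mathbb E\prod_{u\in J}T_u^{-2}.\tag{4}$$
We have $\frac12\min\{t,1/\varepsilon\}\le\langle t\rangle\le\min\{t,1/\varepsilon\}$, and $t\ge n/r$ whenever $n'<t\le n$. Together with Lemma 5(ii), this gives
$$cL^r\le\frac{Z_n}{Z_{n'}}\le L^r,\qquad\tfrac14q^{|a-b|}\le\frac{q^{a+b}}{D(a,b)^2}\le q^{|a-b|}.\tag{5}$$

**Corollary 7.** *If $q\ge1/(12r)$, then $c\,q^{|x-y|_1}\le L^rP(x,y)\le C\,q^{|x-y|_1}$.*

*Proof.* For the upper bound, use (1), (5) and $a+b-2h(a,b)\ge|a-b|$. For the lower bound, use (4) and (5). The function $\prod_ut_u^{-2}$ is convex, so $\mathbb E\prod_uT_u^{-2}\ge1$ by Jensen's inequality. Finally, $d(x,y)\le r^2$, and $|a_u-b_u|$ differs from $|x(u)-y(u)|$ by less than $r$. ∎

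### Summary

The marginal on $J$ is the expectation of a smooth function of $r$ variables. These variables concentrate at scale $\sqrt\varepsilon$, and their moments are ratios of polynomials of bounded degree.

## 4 Approximating Marginals Using Counting Formulae

For a signed measure $\nu$ on the placements of $J$, write
$$\mu(y)=\sum_x\nu(x)P(x,y).$$
We show that a large value of $\mu$ at a single placement forces a total mass about $L^r$ times as large, however much cancellation there is in the sum.

**Proposition 8.** *If $\nu$ has at most $K$ atoms, then for every integer $p\ge1$,*
$$L^r\|\mu\|_\infty\le C\big(\|\mu\|_1+\varepsilon^p\|\nu\|_1\big).$$

Two lemmas are needed. Fix an order on $J$ and number its items $1,\dots,r$ accordingly. The placements $y$ with this order correspond, through $y(u)=b_u+u$, to the integer points of
$$\mathcal C=\{b:0\le b_1\le\dots\le b_r\le n'\}.$$
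Write $q^b=(q^{b_1},\dots,q^{b_r})$.

**Lemma 9.** *Let $q\ge1/2$, let $x$ be any placement, and put $\Delta_x(b)=\prod_uD(a_u,b_u)^{2p+2}$. There is a polynomial $F_x$ of degree at most $2p+1$ in each variable such that*
$$\Big|L^rP(x,y)-\frac{F_x(q^b)}{\Delta_x(b)}\Big|\le C\varepsilon^p\qquad\text{for all }b\in\mathcal C .$$

*Proof.* In (4), replace $\prod_ut_u^{-2}$ by its Taylor polynomial of total degree $2p-1$ at $(1,\dots,1)$. The derivatives of order $2p$ are bounded on $[1/2,\infty)^r$, so the remainder there is at most $C\sum_u|t_u-1|^{2p}$. By Lemma 6 and (5), the replacement changes $L^rP(x,y)$ by at most $C\varepsilon^p$.

A monomial $\prod_uT_u^{e_u}$ of the Taylor polynomial has expectation
$$\mathbb E\prod_uq^{e_uh(a_u,b_u)}\Big/\prod_uD(a_u,b_u)^{e_u}.$$
Apply Lemma 5(i) with the pair $(a_u,b_u)$ repeated $e_u$ times. On $\mathcal C$, the numerator is a polynomial of degree at most $e_u$ in $q^{b_u}$. By the same lemma, $D(a_u,b_u)$ is affine in $q^{b_u}$. The factor $q^{d(x,y)}$ is constant on $\mathcal C$. Over the denominator $\Delta_x$, each term therefore has degree at most $1+e_u+(2p-e_u)$ in $q^{b_u}$. ∎

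**Lemma 10.** *Let $t_1\le\dots\le t_s$ lie in an integer interval $I$, and let $\ell_1,\dots,\ell_s$ be positive integers with sum $\Lambda\le|I|$. There are disjoint subintervals $I_1<\dots<I_s$ of $I$ with $|I_j|=\ell_j$, such that every point of $I_j$ is within distance $\Lambda$ of $t_j$.*

*Proof.* Start $I_j$ at $\min\{t_j,\max I+1-\Lambda\}+\ell_1+\dots+\ell_{j-1}$. ∎

*Proof (of Proposition 8).* Put $g=K(2p+2)$ and $L_0=2r(g+1)$. If $L<L_0$, the claim follows from $\|\mu\|_\infty\le\|\mu\|_1$. So assume $L\ge L_0$. Then $q\ge1/2$, $q^L\ge1/4$ and $n'\ge L/2$.

Let $y^0$ maximise $|\mu|$. Use its order to define $\mathcal C$, and let $b^0\in\mathcal C$ correspond to $y^0$. Let $\Delta$ be the product of the $\Delta_x$ over the atoms of $\nu$. By Lemma 9, there is a polynomial $F$ of degree at most $g$ in each variable with
$$\Big|L^r\mu(y)-\frac{F(q^b)}{\Delta(b)}\Big|\le C\varepsilon^p\|\nu\|_1\qquad(b\in\mathcal C).\tag{6}$$

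Let $s=\lfloor L/L_0\rfloor$, so that $s\ge L/(2L_0)$. Lemma 10 gives intervals $I_1<\dots<I_r$ in $\{0,\dots,n'\}$, each with $(g+1)s$ points, such that $I_u$ lies within distance $L$ of $b^0_u$. The box $\mathcal B=I_1\times\dots\times I_r$ is contained in $\mathcal C$. By Lemma 5(ii), $\Delta(b)\le C\Delta(b^0)$ for all $b\in\mathcal B$.

Split each $I_u$ into $s$ arithmetic progressions with difference $s$. This partitions $\mathcal B$ into $s^r$ grids with $g+1$ points in each direction. On any one grid, Lagrange interpolation expresses $F(q^{b^0})$ through the values $F(q^b)$. Each coefficient is a product of $rg$ ratios, and by the mean value theorem each ratio satisfies
$$\frac{|q^{b^0_u}-q^{t'}|}{|q^t-q^{t'}|}\le\frac{16L}s\le32L_0 ,$$
where $t\ne t'$ belong to one progression. Averaging over the grids and dividing by $\Delta(b^0)$ gives
$$\frac{|F(q^{b^0})|}{\Delta(b^0)}\le\frac C{L^r}\sum_{b\in\mathcal B}\frac{|F(q^b)|}{\Delta(b)} .$$
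Now apply (6) on both sides and use $|\mathcal B|\le L^r$. ∎

### Summary

To bound $\|\mu\|_1$ from below, it suffices to find one placement at which $\mu$ is large. This placement may put several items next to each other, although such an event is rare.

## 5 Separating the Components

Call $\nu$ *coherent* if any two of its atoms with the same order have the same sign. Throughout this section, $m=\lfloor\log_2K\rfloor$.

**Proposition 11.** *Let $q\ge1/(12r)$. If $\nu$ is coherent and has at most $K$ atoms, then*
$$L^r\|\mu\|_\infty\ge c\,\varepsilon^m\|\nu\|_1 .$$

The proof uses the following eigenvalue bound.

**Lemma 12.** *The matrix $A_t=(q^{d(\pi,\sigma)})$, indexed by the rankings of $t$ items, has smallest eigenvalue at least $\varepsilon^{t-1}$.*

*Proof.* Select each pair of items independently with probability $\varepsilon$. Call two rankings equivalent if they agree on all selected pairs. Then $\pi$ and $\sigma$ are equivalent with probability $q^{d(\pi,\sigma)}$, so
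$$\xi^\top A_t\,\xi=\mathbb E\sum_{\text{classes }S}\Big(\sum_{\pi\in S}\xi_\pi\Big)^2 .$$
A ranking is alone in its class whenever its $t-1$ consecutive pairs are selected. The right side is therefore at least $\varepsilon^{t-1}\sum_\pi\xi_\pi^2$. ∎

*Proof (of Proposition 11).* Normalise $\|\nu\|_1=1$, and let $x^*$ be an atom with $|\nu(x^*)|\ge1/K$.

*Near and far atoms.* We use radii $1=R_0<R_1<\dots<R_K$ that depend only on $K$ and $r$; they are specified at the end. There are at most $K-1$ other atoms, so some interval $(R_j,R_{j+1}]$ contains none of the numbers $\theta|x-x^*|_1$. Write it as $(R,R']$. Call an atom *near* if $\theta|x-x^*|_1\le R$, and *far* otherwise.

*Isolating an order.* Consider the distinct orders of the near atoms. While more than one remains, choose a pair of items on which they disagree and keep the smaller of the two groups. After at most $m$ steps, a single order $O_1$ remains. Remove it and repeat with the others. This lists the orders as $O_1,O_2,\dots$, with a set $H_i$ of at most $m$ pairs for each $i$, such that every later order disagrees with $O_i$ on a pair in $H_i$.

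Each pair $\{u,v\}\in H_i$ is ordered differently by $x^*$ and some near atom $x$. Hence
$$|x^*(u)-x^*(v)|\le|x-x^*|_1\le R/\theta .$$

*Forming blocks.* Fix $i$. Call the connected components of the graph $(J,H_i)$ *blocks*, including the singletons. They satisfy $\sum_B(|B|-1)\le m$. Use Lemma 10 to choose disjoint intervals $I_B\subseteq[n]$ with $|I_B|=|B|$, each within distance $r$ of the $x^*$-position of a member of $B$. Let $\Omega$ be the set of placements that map every $B$ onto $I_B$. Since $\theta\le\ln(12r)$ and $R\ge1$,
$$\theta|y-x^*|_1\le r^2\theta+rmR\le C_0R\qquad(y\in\Omega),\tag{7}$$
where $C_0$ depends only on $K$ and $r$.

*Inverting within blocks.* For an atom $x$, let $y^x\in\Omega$ be the placement that orders each block as $x$ does. All $y\in\Omega$ have the same numbers $b_u$, and $d(x,y)=d(x,y^x)+d(y^x,y)$. By (1), $P(x,y)=P(x,y^x)\,q^{d(y^x,y)}$. Thus, on $\Omega$,
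$$\mu(y)=\sum_{y'\in\Omega}\lambda(y')\,q^{d(y',y)},\qquad\lambda(y')=\sum_{x:\,y^x=y'}\nu(x)P(x,y').$$
The matrix of this system is $\bigotimes_BA_{|B|}$. By Lemma 12, its smallest eigenvalue is at least $\varepsilon^m$. Hence
$$\|\lambda\|_\infty\le\sqrt{r!}\;\varepsilon^{-m}\|\mu\|_\infty .\tag{8}$$

*Elimination.* Let $W_i$ be the sum of $|\nu(x)|$ over the near atoms of order $O_i$. Take $y'\in\Omega$ to order each block as $O_i$ does. No near atom of a later order occurs in $\lambda(y')$. By Corollary 7 and (7), the other atoms contribute to $L^r\lambda(y')$ as follows.

- The near atoms of order $O_i$ all occur and have one sign. They contribute at least $c\,e^{-(C_0+1)R}W_i$ in absolute value.
- The near atoms of earlier orders contribute at most $C\sum_{j<i}W_j$.
- The far atoms contribute at most $Ce^{C_0R-R'}$.

Combining these bounds with (8), we obtain
$$W_i\le e^{C_1R}\Big(X+\sum_{j<i}W_j\Big),\qquad X=\varepsilon^{-m}L^r\|\mu\|_\infty+e^{-R'} .$$
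Here $C_1\ge1$ depends only on $K$ and $r$, and not on the radii. Induction on $i$ gives
$$1/K\le\sum_iW_i\le(1+e^{C_1R})^KX .$$
Now define the radii by $e^{R_{j+1}}=2K(1+e^{C_1R_j})^K$. The last display becomes $X\ge2e^{-R'}$, and so $L^r\|\mu\|_\infty\ge e^{-R_K}\varepsilon^m$. ∎

**Theorem 13.** *For all $K$ and $r$ there is a constant $c>0$ with the following property. For all $n$ and $q$, every coherent signed measure $\nu$ with at most $K$ atoms, on the placements of a set of at most $r$ items, satisfies*
$$\|\mu\|_1\ge c\,\varepsilon^{\lfloor\log_2K\rfloor}\|\nu\|_1 .$$

*Proof.* The empty set is trivial, and it suffices to treat each size $r\ge1$ separately.

Suppose first that $q\ge1/(12r)$. Proposition 11 and Proposition 8 with $p=m+1$ give
$$c\,\varepsilon^m\|\nu\|_1\le L^r\|\mu\|_\infty\le C\|\mu\|_1+C\varepsilon^{m+1}\|\nu\|_1 .$$
If $\varepsilon\le c/(2C)$, the last term is absorbed by the left side. Otherwise $L\le2C/c$, and the first inequality alone proves the claim.

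Now let $q<1/(12r)$. By (3),
$$\Pr(h(a,a)=a)=1\Big/\binom{n'}a_q\ge\prod_{i\ge1}(1-q^i)\ge1-2q .$$
By (1), $P(x,x)\ge(1-q)^r(1-2rq)\ge3/4$. Hence $\|\mu-\nu\|_1\le\frac12\|\nu\|_1$, and so $\|\mu\|_1\ge\frac12\|\nu\|_1$. ∎

*Proof (of Theorem 1).* For every two of the rankings, put into $J$ a pair of items on which they disagree. Then $|J|\le K^2$, and the placements $\pi_i|_J$ have distinct orders. The measure with mass $z_i$ at $\pi_i|_J$ is therefore coherent and has norm $\sum_i|z_i|$. Passing to the marginal on $J$ does not increase the $\ell_1$ norm, so the result follows from Theorem 13. ∎

### Summary

Each comparison halves the number of competing orders and costs one factor of $\varepsilon$. Placing the compared items next to each other costs nothing further, by Proposition 8.

## 6 Learning the Mixture

We now turn Theorem 13 into an algorithm. A candidate marginal can have the right orders and the wrong positions, and its difference from the truth is then not coherent. We deal with this by requiring that candidates can be extended to further items.

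### 6.1 The Algorithm

Let $r=2k^2+k$ and $m=\lfloor\log_2k\rfloor+1$. Let $c\le1$ be the constant of Theorem 13 for $K=2k$ and this $r$, and put
$$\zeta=c\,\varepsilon^m\eta/10 .$$
Let $\mathcal W$ be the set of probability vectors of length $k$ whose entries exceed $\eta$ and are multiples of $1/\lceil k/\zeta\rceil$. It contains a vector $w^\circ$ with $\|w^\circ-w\|_1\le\zeta$.

A *hypothesis* on a set $J$ with $|J|\le r$ consists of a vector $v\in\mathcal W$ and placements $x_1,\dots,x_k$ of $J$. It predicts the marginal $Q=\sum_jv_jP(x_j,\cdot)$. Restrictions and extensions of a hypothesis keep $v$ fixed. Let $\mathcal A_J$ be the family of sets $\{y:Q(y)>Q'(y)\}$, taken over all pairs of hypotheses on $J$.

1. Delete each hypothesis for which $Q(A)$ differs from the empirical frequency of $A$ by more than $2\zeta$, for some $A\in\mathcal A_J$.
2. Delete a hypothesis on $J$ if one of its restrictions has been deleted. Also delete it if $|J|<r$ and, for some item $u\notin J$, no extension to $J\cup\{u\}$ remains. Repeat until nothing changes.
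3. Choose a survivor, on a set $J^*$ of at most $k-1$ items, whose $k$ placements are distinct. For each $u\notin J^*$, read the $k$ positions of $u$ from any surviving extension to $J^*\cup\{u\}$. Return the resulting rankings and $v$.

### 6.2 Analysis

*Proof (of Theorem 2).* For fixed placements, the sets in $\mathcal A_J$ are cut out by homogeneous halfspaces in $2k$ dimensions from at most $n^r$ points. By Sauer's lemma there are at most $(n^r+1)^{2k}$ of them. The total number of test sets, over all $J$ and all placements, is therefore $n^{O_k(1)}$. By Hoeffding's inequality, $N=O_k(\zeta^{-2}\ln(n/\delta))$ rankings make all their empirical frequencies accurate to within $\zeta$, with probability at least $1-\delta$. Assume that this event holds.

*The truth survives.* The restrictions of $(w^\circ;\pi_1,\dots,\pi_k)$ pass Step 1. They restrict to and extend one another, so they also survive Step 2. Let $Q^\circ$ be the marginal they predict on $J$, and let $Q^*$ be the true marginal. For any survivor on $J$, the test set $\{Q>Q^\circ\}$ shows that $\|Q-Q^\circ\|_1\le8\zeta$. Hence
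$$\|Q-Q^*\|_1\le10\zeta .\tag{9}$$

*Removing ambiguity.* Consider a survivor on at most $k$ items. We enlarge its set $J$ step by step. Call a pair $(i,j)$ *ambiguous* if $\pi_i|_J$ and $x_j$ are different but have the same order.

Suppose $(i,j)$ is ambiguous, and let $u_t$ be the item at position $t$ in $\pi_i$. Some $u_t\in J$ has $x_j(u_t)\ne t$. Assume $x_j(u_t)<t$; the other case is symmetric. Then $t\ge2$, and we extend the survivor to include $u_{t-1}$. There are two possibilities.

- If $x_j(u_{t-1})>x_j(u_t)$, then $x_j$ and $\pi_i$ now have different orders, and we stop.
- Otherwise $x_j(u_{t-1})<t-1$. We restrict to $J\cup\{u_{t-1}\}$ and repeat with $t-1$ in place of $t$.

The process stops, because $x_j(u_1)<1$ is impossible. It produces a surviving extension with at most two more items, and $(i,j)$ is never ambiguous again. After at most $k^2$ such rounds, we have a survivor on at most $r$ items with no ambiguous pair.

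*Survivors are correct.* On this final set, let $\nu$ put mass $w_i$ at each $\pi_i|_J$ and mass $-v_j$ at each $x_j$, adding masses that coincide. Two atoms with opposite signs and the same order would form an ambiguous pair, so $\nu$ is coherent. Theorem 13 and (9) give $\|\nu\|_1\le\eta$. The same bound holds after restricting to the original set. All $w_i$ and $v_j$ exceed $\eta$, so
$$\{x_1,\dots,x_k\}=\{\pi_1|_J,\dots,\pi_k|_J\}$$
for every survivor on a set $J$ of at most $k$ items.

*The output is correct.* The positions of at most $k-1$ items suffice to distinguish $k$ distinct rankings, so the survivor required in Step 3 exists. Each of its placements is the restriction of exactly one centre. Its extension to $J^*\cup\{u\}$ must be the restriction of the same centre. Thus all centres are recovered, and the weights have $\ell_1$ error at most $\eta$.

*Running time.* There are $(n/\zeta)^{O_k(1)}$ hypotheses. The vector $(h(a_u,t))_{u\in J}$ is a Markov chain in $t$ with at most $(n+1)^r$ states, so (1) can be evaluated by dynamic programming. All three steps therefore take polynomial time. ∎

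## 7 Conclusions

The noise exponent for learning a mixture of $k$ Mallows models with a common, known noise parameter is $2\lfloor\log_2k\rfloor+2$. This holds for every $k$, for arbitrary weights bounded away from zero, and uniformly in the number of items. The proof bypasses the group determinant of Mao and Wu, and does not decide whether that determinant can vanish. Two matters are not settled here.

**Dependence on the number of items.** The bound for distinguishing two given equally weighted mixtures is sharp up to a factor that depends only on $k$. For recovering the centres of an equally weighted mixture, Theorem 2 and Proposition 3 differ by a factor $\log n$. Some logarithmic dependence on $n$ is necessary (Mao and Wu, 2022), but we do not claim that it must multiply the highest power of $1/\varepsilon$.

**Dependence on the number of components.** The nested radii in Proposition 11 make $c_K$ very small, and the degree of the running time grows with $k$. We have not tried to optimise either.
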